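# The number of no spill-over updates needed to connect two $(H,\epsilon)$-palindromic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, chains of no spill-over updates of $n\times n$ $(H,\epsilon)$-palindromic quadratic systems with nonsingular leading coefficient are studied. First, we show that any two systems with simple eigenvalues are connected by updates of the usual spectral-decomposition form, each replacing at most $p\ge2$ eigenpairs. Suppose that the chain may create and split eigenvalues of geometric multiplicity at most $m$. Then, for fixed $p,m$ and almost all pairs of systems, the least number of updates is
$$\frac{3n^2}{p(p+2m-3)}+O(n^{3/2}).$$
Next, arbitrary no spill-over updates are allowed. For $n\ge8$, even $p\le n/2$ and almost all pairs, the least number then lies between $(3n-\sqrt n-1)/p$ and $3\lceil n/p\rceil$. Finally, for fixed $p$ and almost all pairs, every chain of length $O(n)$ passes through an eigenvalue whose geometric multiplicity is proportional to $n$.

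## 1. Introduction

In this paper, we study repeated updating of the $(H,\epsilon)$-palindromic quadratic system
$$P(\lambda)=\lambda^2A+\lambda Q+\epsilon A^H,\qquad Q^H=\epsilon Q,\quad \epsilon\in\{1,-1\},\tag{1.1}$$
where $A,Q\in\mathbb C^{n\times n}$ and $A$ is nonsingular. Its $2n$ eigenvalues are symmetric under the reflection $\lambda\mapsto1/\bar\lambda$. For background and applications, see [1].

A no spill-over update replaces $p$ eigenpairs of $P$ and preserves both the structure (1.1) and the other $2n-p$ eigenpairs. For real symmetric systems, Carvalho, Datta, Lin and Wang [2] replace one eigenvalue or one conjugate pair at a time, and Chu and Xu [3] replace several at once. Palindromic systems were treated by Cai and Qian [4] and in [5]. Recently, Zhao, Wang and Ma [6] gave a family of updates, depending on a matrix $\Phi$, which covers multiple eigenvalues. We call these *$\Phi$-updates*. Their Example 5.3 turns a pair $(\lambda,1/\bar\lambda)$ into unimodular eigenvalues and creates multiple eigenvalues.

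However, these works replace each unwanted eigenvalue only once. If a pair is turned into two unimodular eigenvalues, the two can have different partners in the next update. Likewise, a multiple eigenvalue can later be split along a new basis of eigenvectors. Thus a sequence of small updates may reach much further than a single pass through the spectrum. Other transformations between quadratic systems, such as those of [7], are designed to preserve eigenvalues rather than eigenpairs. To our knowledge, the following chained updating problem has not been considered.

**Problem (CMUP).** Given two systems $P,P'$ of the form (1.1) and an integer $p$, can $P$ be turned into $P'$ by no spill-over updates, each replacing at most $p$ eigenpairs? If so, how many updates are needed, and do multiple eigenvalues help?

Let $m$ bound the geometric multiplicities along the chain, and put
$$\kappa=p(p+2m-3).$$
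The main contributions of this paper are the following.

(1) Any two systems with simple eigenvalues are connected by $\Phi$-updates, already for $p=2$ and $m=1$. For fixed $p,m$ and almost all pairs, the least number of updates is $3n^2/\kappa+O(n^{3/2})$. Its order is $n^2/\kappa$ uniformly in $p$ and $m$ (Theorems 3.2 and 4.3). For $m\ge2$, the updates are allowed to split a multiple eigenvalue.

(2) For a system with simple eigenvalues and under one nonsingularity assumption, almost every $\Phi$-update of $r$ eigenpairs is a composition of $r^2/\kappa+O(r^{3/2})$ small ones that never touch the other eigenpairs. The leading term is optimal (Theorem 4.4).

(3) If all no spill-over updates are allowed, $n\ge8$ and $p\le n/2$ is even, then almost all pairs need $3n/p+O(1+\sqrt n/p)$ updates. For fixed $p$, a length of this order requires geometric multiplicities proportional to $n$ (Theorems 5.2 and 5.3).

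Throughout, $2\le p\le2n$ and $1\le m\le n$, and constants in $O(\cdot)$ depend at most on $p$ and $m$. The spectrum is denoted by $\sigma(\cdot)$. The systems (1.1) form an open subset of a real vector space of dimension $3n^2$, and "almost all" refers to Lebesgue measure. Parameters are counted over $\mathbb R$. All sets whose parameters we count are semialgebraic, and we use their standard dimension theory [8, Chapters 4 and 6].

## 2. The spectral decomposition and $\Phi$-updates

Multiplication by $\mathrm i$ exchanges the cases $\epsilon=\pm1$ and preserves all eigenpairs. Hence we assume that $\epsilon=-1$.

For a nonsingular Hermitian matrix $\Gamma$ of order $r$, let
$$\mathcal U(\Gamma)=\{J:\ J\Gamma J^H=\Gamma\}.$$
This is the isometry group of the form $u^H\Gamma^{-1}v$. It is connected and has real dimension $r^2$. We call $(X,J,\Gamma)$, with $X\in\mathbb C^{n\times2n}$, a *triple* if
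$$J\in\mathcal U(\Gamma),\qquad X\Gamma X^H=0,\tag{2.1}$$
$$\det(XJ\Gamma X^H)\ne0.\tag{2.2}$$

**Lemma 2.1** ([6, Theorem 2.2]; see also [4, 9]). *Every triple defines a system with standard pair $(X,J)$ by*
$$A=(XJ\Gamma X^H)^{-1},\qquad Q=-AXJ^2\Gamma X^HA.$$
*Conversely, every standard pair of a system extends to a triple which defines that system.*

Let $X_L=\left[\begin{smallmatrix}X\\XJ\end{smallmatrix}\right]$. Under (2.1), the matrix $X_L\Gamma X_L^H$ has zero diagonal blocks, and its lower left block is $XJ\Gamma X^H$. So (2.2) holds if and only if $X_L$ is nonsingular, and then
$$\Gamma^{-1}=X_L^H\Omega_PX_L,\qquad \Omega_P=\begin{bmatrix}0&A\\A^H&0\end{bmatrix}.$$
In particular, $\Gamma$ has inertia $(n,n)$. All triples of $P$ are *equivalent*, that is, of the form $(XT,T^{-1}JT,T^{-1}\Gamma T^{-H})$. One of them is $([I,0],C_P,\Omega_P^{-1})$, where $C_P$ is the companion matrix.

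Suppose that a triple of $P$ is partitioned as
$$X=[Y_1,Y_2],\qquad J=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2).\tag{2.3}$$
We call $(Y_1,\Lambda_1,\Gamma_1)$ a *block*. A *$\Phi$-update* replaces it by $(Y_1\Phi,\tilde\Lambda_1,\tilde\Gamma_1)$, where
$$\Phi\tilde\Gamma_1\Phi^H=\Gamma_1,\qquad\tilde\Lambda_1\in\mathcal U(\tilde\Gamma_1),$$
provided that (2.2) still holds. Its *order* is the order of $\Lambda_1$.

This is the update of [6, Theorem 4.2]. There the block diagonal form of $\Gamma$ is deduced from
$$\sigma(\Lambda_1)\cap\sigma(\Lambda_2^{-H})=\emptyset.\tag{2.4}$$
We require only (2.3), so a multiple eigenvalue may be split. For simple eigenvalues, (2.3) implies (2.4).

The reverse of a $\Phi$-update is again a $\Phi$-update. The new block is equivalent to $(Y_1,S,\Gamma_1)$ with $S=\Phi\tilde\Lambda_1\Phi^{-1}\in\mathcal U(\Gamma_1)$. We denote the updated system by $P_S$. Its leading coefficient satisfies
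$$\tilde A^{-1}=A^{-1}+Y_1(S-\Lambda_1)\Gamma_1Y_1^H.\tag{2.5}$$
Let $\Delta(S)$ be the determinant of the right side of (2.5). Then (2.2) reads $\Delta(S)\neq0$.

Finally, let $d_{p,m}(P,P')$ be the least length $t$ of a chain $P=P_0,\dots,P_t=P'$ of $\Phi$-updates of order at most $p$ in which all geometric multiplicities are at most $m$.

## 3. A lower bound

Call a sequence $J_0,\dots,J_t$ in $\mathcal U(\Gamma)$ *admissible* if it has the following two properties.

- All geometric multiplicities are at most $m$.
- For each $k<t$ there is a nondegenerate $J_k$-invariant subspace $V_k$, of dimension at most $p$, such that $J_{k+1}=J_k$ on $V_k^\perp$.

Here orthogonality refers to the form $u^H\Gamma^{-1}v$. Since all triples of a system are equivalent, every chain counted by $d_{p,m}$ has triples $(X,J_k,\Gamma)$ with $X,\Gamma$ fixed and $(J_k)$ admissible.

**Lemma 3.1.** *Let $\Gamma$ have order $r$, and fix $J_0$ and $t$. The endpoints $J_t$ of admissible sequences form a set of dimension at most $\kappa t+r$.*

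*Proof.* First suppose that all spectra lie in a fixed finite set $E$. We show that each step adds at most $\kappa$ parameters. Let $q=\dim V_k\le p$.

The subspace $V_k$ is obtained by choosing an eigenline of $J_k$, then an eigenline in the quotient, and so on, $q$ times. Geometric multiplicities do not increase in quotients. Hence $V_k$ depends on at most $2q(m-1)$ parameters.

The restriction of $J_{k+1}$ to $V_k$ is an isometry. It lies in one of finitely many similarity classes, each a complex manifold of complex dimension at most $q^2-q$. Every tangent space $\mathcal T$ of the isometry group satisfies $\mathcal T\cap\mathrm i\mathcal T=0$. Therefore the isometries in such a class form a set of real dimension at most $q^2-q$. Since $2q(m-1)+q^2-q\le\kappa$, these sequences have at most $\kappa t$ parameters.

Now consider arbitrary spectra. Fix a finite reflection-invariant set $E\subset\mathbb C\setminus\{0\}$ which contains $\sigma(J_0)$, together with $rt$ further points on the unit circle and $rt$ further points inside it. For any admissible sequence there is an injection $\varphi:\bigcup_k\sigma(J_k)\to E$ which commutes with the reflection and fixes $\sigma(J_0)$ pointwise. Define $f(z)=z\varphi(\lambda)/\lambda$ near each of these eigenvalues $\lambda$.

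Generalized eigenspaces for $\lambda$ and $\mu$ are orthogonal unless $\bar\lambda\mu=1$. In that case also $\overline{\varphi(\lambda)}\varphi(\mu)=1$. Thus $f(J_k)\in\mathcal U(\Gamma)$. The map $f$ preserves the Jordan structure and commutes with restriction to invariant subspaces. So $(f(J_k))$ is an admissible sequence which starts at $J_0$ and has spectra in $E$.

Finally, $J_t$ is recovered from $f(J_t)$ by multiplying it on each generalized eigenspace by a scalar $c_\mu$, where $c_{1/\bar\mu}=1/\bar c_\mu$. This adds at most $r$ parameters. $\square$

**Theorem 3.2.** *For every $P$ and almost every $P'$,*
$$d_{p,m}(P,P')\ge\frac{3n^2-2n}{\kappa}.$$

*Proof.* By Lemmas 2.1 and 3.1, the systems reachable in $t$ steps form a set of dimension at most $\kappa t+2n$. This set has measure zero if $\kappa t+2n<3n^2$. $\square$

**Remark 3.3.** If every update satisfies (2.4), then each $V_k$ is a sum of generalized eigenspaces and has finitely many choices. The bound then holds with $\kappa=p(p-1)$, whatever the multiplicities are. So multiple eigenvalues can lower the leading term only if they are split.

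## 4. Solvability of CMUP

In this section, we construct chains which attain the leading term of Theorem 3.2.

### 4.1. Rotating eigenvectors of one sign

Consider a block $(Z,D,\pm I_a)$. Let $D$ be diagonal, with entries in an open arc $\mathcal I$ of the unit circle which contains no other eigenvalue of the system. We use two kinds of moves.

- A *paid move* multiplies at most $p$ columns of $Z$ by a unitary matrix and gives them eigenvalues in $\mathcal I$. This is a $\Phi$-update if (2.2) holds, which we will check in each application.
- A *free move* multiplies columns with a common eigenvalue by a unitary matrix, or reorders the columns together with their eigenvalues. This gives an equivalent triple, so the system does not change.

**Lemma 4.1.** *Let $D$ have distinct entries, let $U\in\mathbb C^{a\times a}$ be unitary, and let $0\le b\le a$. There is a sequence of moves which turns $Z$ into $ZU\operatorname{diag}(I_b,W)$ for some unitary $W$. It ends with distinct eigenvalues and never gives more than $m$ columns the same eigenvalue. The number of paid moves can be bounded by any one of*

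(i) $\dfrac{a^2-(a-b)^2}{\kappa}+O(a^{3/2})$;

(ii) $\dfrac{a(a-1)}{p(p-1)}+a$;

(iii) $\dfrac{4(3a+h)^2}{ph}$, *where $h=\max\{p,m\}$.*

*The unitary matrices used do not depend on $\mathcal I$ or $D$.*

Bound (ii) is due to Arends et al. [10], and we recall their argument. The schedule behind (i) is in the spirit of systolic triangularization [11].

*Proof.* Write the current columns as $ZUG$. Initially $G=U^H$, and the moves act on the columns of $G$. Say that a column of $G$ has *depth $j$* if at least its first $j$ entries vanish. The QR decomposition gives the following fact.

$(*)$ Any $k$ columns of depth $j$ can be unitarily combined into columns of depths $j,j+1,\dots,j+k-1$.

It suffices to obtain $b$ columns of depths $0,\dots,b-1$, with all others of depth $b$. Indeed, since $G$ is unitary, those $b$ columns are then unimodular multiples of $e_1,\dots,e_b$. We call this *clearing $b$ rows*.

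(i) We show that $\ell\le\sqrt a$ rows of a unitary matrix of order $r\le a$ can be cleared with
$$2r\ell/\kappa+O(a)\tag{4.1}$$
paid moves, beginning and ending with distinct eigenvalues. Since $2r\ell=r^2-(r-\ell)^2+\ell^2$, summing (4.1) over $O(\sqrt a)$ stages then gives (i).

Put $s=m-1$. If $\ell<p+m$ or $r<\ell+p+p\ell s$, then $r\ell=O(a)$ plane rotations suffice. Otherwise, set aside $\ell+p$ columns as *pivots*. Also set aside $p\ell$ *pools* $\mathcal B_{j,i}$ of $s$ columns each, where $0\le j<\ell$ and $0\le i<p$.

Use plane rotations to give pivot $j$ depth $j$, for $0\le j<\ell+p$. A plane rotation with pivot $j$ now raises any column from depth $j$ to depth $j+1$ and leaves the pivot at depth $j$. In this way bring the columns of $\mathcal B_{j,i}$ to depth $j+i$. Give each pool a common eigenvalue of its own. This preparation costs $O(\ell^2)$ paid moves.

A *sweep* has $\ell$ main moves, numbered $j=0,\dots,\ell-1$. Move $j$ has $p$ input columns of depth $j$, numbered $i=0,\dots,p-1$.

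1. Move $j$ applies $(*)$, so that output $i$ has depth $j+i$. If $s>0$, it also gives this output the eigenvalue of $\mathcal B_{j,i}$.
2. By $(*)$, a free move on output $i$ and its pool raises the output to depth $j+i+s$. The pool stays at depth $j+i$.
3. If $j+i+s<\ell$, this column becomes input $i$ of move $j+i+s$. Otherwise it has depth $\ell$ and is finished.
4. For $j<i+s$, input $i$ of move $j$ is a new column, first raised to depth $j$ by the pivots.

The only exception is $i=s=0$. In that case input and output $0$ of move $j$ are pivot $j$.

Each pool holds at most one extra column, so multiplicities are at most $m$. The number of columns that a sweep takes in and finishes is
$$\sum_{i=0}^{p-1}(i+s)=\kappa/2.$$
After the sweep, give each finished column an eigenvalue of its own. The pools and pivots are then ready for the next sweep. Thus a sweep costs $\ell+O(1)$ paid moves.

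After at most $2r/\kappa$ sweeps, only $O(\ell)$ columns are unfinished. Raise them to depth $\ell$, except for the first $\ell$ pivots, and separate their eigenvalues. This costs $O(\ell^2)$ paid moves and proves (4.1).

(ii) Label every column by the depth $0$. For $j=0,1,\dots$, proceed as follows while several columns have label $j$. Apply $(*)$ to $p$ of them, or to all of them if fewer remain, and update the labels. At most $a-j$ orthonormal columns have depth $j$, so the labels end as $0,\dots,a-1$. A move on $p$ columns increases the sum of the labels by $p(p-1)/2$, and there is at most one smaller move for each $j$.

(iii) A unitary matrix on at most $h$ columns costs at most $4h/p$ paid moves. This is clear if $h=p$. If $h=m$, give the columns a common eigenvalue $p$ at a time, make a free move, and separate the eigenvalues again. Now divide the columns into $N\le3a/h+1$ groups of size $\lfloor h/2\rfloor$, the last possibly smaller. Block Givens elimination triangularizes $G$ with at most $N^2$ unitary matrices, each acting on at most two groups. $\square$

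### 4.2. Chains between two systems

First we move the eigenvalues to the unit circle.

**Lemma 4.2.** *Let $P$ have simple eigenvalues, and let $(Y_1,\Lambda_1,\Gamma_1)$ be a block of order $r$. There are $\Sigma=\operatorname{diag}(I_a,-I_b)$ and $\Phi$, with $\Phi\Sigma\Phi^H=\Gamma_1$, such that the following holds. For any open arcs $\mathcal I_\pm$, at most $\lceil r/(p-1)\rceil$ $\Phi$-updates of order at most $p$ turn this block into*
$$(Y_1\Phi,\ \operatorname{diag}(D_+,D_-),\ \Sigma),$$
*where $D_\pm$ is diagonal with entries in $\mathcal I_\pm$. The updates act inside the block, and all eigenvalues stay simple.*

*Proof.* We may take $\Lambda_1$ diagonal. The block then splits into blocks of order $1$ for the unimodular eigenvalues and indefinite blocks of order $2$ for the pairs $(\lambda,1/\bar\lambda)$. Accordingly, write $\Lambda_1=\operatorname{diag}(L_1,\dots,L_k)$. On the product of the isometry groups of these blocks, define
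$$F(S_1,\dots,S_k)=\prod_{j=1}^k\Delta\big(\operatorname{diag}(S_1,\dots,S_j,L_{j+1},\dots,L_k)\big).$$
This function is real analytic on a connected group and is nonzero at $\Lambda_1$.

The points at which every $S_j$ of order $2$ has two distinct unimodular eigenvalues form a nonempty open set. Choose such a point with $F\ne0$. Its suitably scaled and ordered eigenvectors form a matrix $\Phi$ with $\Phi\Sigma\Phi^H=\Gamma_1$.

Then $F(\Phi D\Phi^{-1})$ is a nonzero polynomial in the entries of the diagonal matrix $D$. Hence these entries can be chosen in the given arcs, distinct and outside $\sigma(P)$, so that $F\neq0$. Now replace $L_1,\dots,L_k$ in turn, in groups of total order $p-1$ or $p$. Only the last group may be smaller. $\square$

**Theorem 4.3.** *Let $P$ and $P'$ have simple eigenvalues. Then*

(i) $d_{p,m}(P,P')\le 3n^2/\kappa+O(n^{3/2})$;

(ii) $d_{p,1}(P,P')\le \dfrac{3n^2}{p(p-1)}+10n$;

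(iii) $d_{p,m}(P,P')\le Cn^2/\kappa$, *with an absolute constant $C$.*

*These bounds are met by chains in which all eigenvalues are semi-simple. In particular, for almost all pairs,*
$$d_{p,m}(P,P')=\frac{3n^2}{p(p+2m-3)}+O(n^{3/2}).$$

*Proof.* Let $\mathcal I_+$ and $\mathcal I_-$ be the open right and left halves of the unit circle. Apply Lemma 4.2 with $r=2n$ to both systems. We obtain triples with $\Gamma=\operatorname{diag}(I_n,-I_n)$ and eigenvector matrices $[X_+,X_-]$ and $[X'_+,X'_-]$.

Since $X_+X_+^H=X_-X_-^H$ and $X$ has rank $n$, both $X_+$ and $X_-$ are nonsingular. The same holds for $X'_\pm$. The Hermitian part of $XJ\Gamma X^H$ is
$$X_+(\operatorname{Re}D_+)X_+^H-X_-(\operatorname{Re}D_-)X_-^H,$$
which is positive definite whenever $X$ has rank $n$. Therefore (2.2) holds at every step below.

We connect the two eigenvector matrices using only three unitary matrices of order $n$. Let
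$$M=X_+^{-1}X'_+X_+'^HX_+^{-H}.$$
Choose $\theta>0$ with $\sigma(M)\subset[e^{-2\theta},e^{2\theta}]$, and put $\alpha=\cosh\theta$ and $\beta=\sinh\theta$. Define
$$B=\frac{M-(\alpha^2+\beta^2)I}{2\alpha\beta},\qquad U=B+\mathrm i(I-B^2)^{1/2},\qquad U_1=X_-^{-1}X_+U.\tag{4.2}$$
The matrix $B$ is Hermitian with spectrum in $[-1,1]$, so $U$ and $U_1$ are unitary. Let
$$[Z_+,Z_-]=[X_+,\ X_-U_1]\begin{bmatrix}\alpha I&\beta I\\\beta I&\alpha I\end{bmatrix}=X_+[\alpha I+\beta U,\ \beta I+\alpha U].\tag{4.3}$$
Then
$$Z_\pm Z_\pm^H=X_+\big((\alpha^2+\beta^2)I+2\alpha\beta B\big)X_+^H=X'_\pm X_\pm'^H.$$
It follows that
$$U_2=Z_+^{-1}X'_+,\qquad U_3=Z_-^{-1}X'_-\tag{4.4}$$
are unitary.

Apply $U_1$ by Lemma 4.1 with $a=b=n$. Next apply the $n$ disjoint hyperbolic rotations in (4.3), $\lfloor p/2\rfloor$ at a time, without changing the eigenvalues. Then apply $U_2$ and $U_3$ by Lemma 4.1. The eigenvector matrix is now $[X'_+,X'_-]$.

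Move the eigenvalues, $p$ at a time and within their arcs, first to unused values and then to the required values. Finally, reverse the chain which Lemma 4.2 gave for $P'$.

Apart from the three uses of Lemma 4.1, the number of updates is at most
$$2\lceil 2n/(p-1)\rceil+\lceil n/\lfloor p/2\rfloor\rceil+2\lceil2n/p\rceil\le\min\{7n,\ 25n/p\}.$$
Parts (i)–(iii) now follow from the corresponding parts of Lemma 4.1. For (iii), use $h\le2n$ and $\kappa\le3ph$. The last assertion follows from (i) and Theorem 3.2, since almost all systems have simple eigenvalues. $\square$

The construction is summarized in Algorithm 1.

**Algorithm 1.** Finding a solution of CMUP.

*Input:* systems $P,P'$ with simple eigenvalues, and integers $p,m$.

*Output:* a chain of $\Phi$-updates from $P$ to $P'$.

1. Use Lemma 4.2 on both systems to obtain $X_\pm$ and $X'_\pm$.
2. Compute $\alpha,\beta,U_1,U_2,U_3$ by (4.2)–(4.4).
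3. Apply $U_1$, the hyperbolic rotations, and then $U_2$ and $U_3$, using Lemma 4.1 for the unitary factors.
4. Adjust the eigenvalues, and reverse the chain found for $P'$ in Step 1.

### 4.3. Chains which keep the unmeasured eigenpairs

In practice only some eigenpairs are known, and the others should be kept during the whole process. The next result compares simultaneous and sequential updating in this situation.

**Theorem 4.4.** *Let $P$ have simple eigenvalues, and let $(Y_1,\Lambda_1,\Gamma_1)$ be a block of order $r$ with $Y_1^HAY_1$ nonsingular. Let $t(S)$ be the least length of a chain from $P$ to $P_S$, of the kind counted by $d_{p,m}$, whose updates all act inside this block. If $P_S$ has simple eigenvalues, then*
$$t(S)\le r^2/\kappa+O(r^{3/2}).$$
*Moreover, $t(S)\ge(r^2-r)/\kappa$ for almost all $S\in\mathcal U(\Gamma_1)$.*

*Proof.* The matrix $Y_1$ has full column rank, so $S\mapsto P_S$ is injective by (2.5). The lower bound follows from Lemma 3.1 and $\dim\mathcal U(\Gamma_1)=r^2$.

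For the upper bound, Lemma 4.2 gives matrices $\Phi$ and $\Phi'$ for $P$ and $P_S$, with the same $\Sigma$. Then $\Phi^{-1}\Phi'\in\mathcal U(\Sigma)$. Assume that $a\ge b$; the other case is symmetric. The hyperbolic CS decomposition [12] states that
$$\Phi^{-1}\Phi'=\operatorname{diag}(U_1,U_2)\,R\,\operatorname{diag}(U_3,U_4),$$
where the $U_j$ are unitary and $R$ consists of hyperbolic rotations in the planes $(j,a+j)$, $j=1,\dots,b$.

We apply these factors in turn. The factor $U_1$ is needed only up to a right factor $\operatorname{diag}(I_b,W)$, because $W$ acts on coordinates fixed by $R$ and can be absorbed into $U_3$. By Lemma 4.1(i), the four unitary factors cost
$$\frac{a^2-(a-b)^2+b^2+a^2+b^2}{\kappa}+O(r^{3/2})=\frac{r^2}{\kappa}+O(r^{3/2}).$$
The remaining steps are as in Theorem 4.3 and cost $O(r)$.

It remains to ensure (2.2). We have
$$\Delta(\nu I)=\det A^{-1}\,\det\big(I+(\nu I-\Lambda_1)\Gamma_1Y_1^HAY_1\big),$$
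which is a polynomial of degree $r$ in $\nu$. Choose a unimodular $\nu\notin\sigma(P)$ with $\Delta(\nu I)\ne0$.

Between the two uses of Lemma 4.2, every system has the form $P_{TDT^{-1}}$. Here $D$ is diagonal with entries in $\mathcal I_+\cup\mathcal I_-$, and $T$ belongs to a finite set which does not depend on the arcs. Choose disjoint arcs $\mathcal I_\pm$ sufficiently close to $\nu$. Then all the matrices $TDT^{-1}$ are close to $\nu I$, so $\Delta$ does not vanish at them. $\square$

## 5. Chains of arbitrary no spill-over updates

Not every no spill-over update is a $\Phi$-update, so we now drop this restriction. Let $\rho(P,\tilde P)$ be the codimension of the largest common invariant subspace of $C_P$ and $C_{\tilde P}$ on which they agree. Every update which keeps $2n-p$ eigenpairs, counted with Jordan chains, satisfies $\rho\le p$. Intersecting subspaces shows that $\rho$ satisfies the triangle inequality.

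Define $\delta_{p,m}(P,P')$ like $d_{p,m}(P,P')$, but allow all steps with $\rho\le p$. The choice $m=n$ places no restriction on multiplicities. If $P$ and $P'$ have disjoint spectra, then $\rho(P,P')=2n$, and so
$$\delta_{p,m}(P,P')\ge2n/p.\tag{5.1}$$

### 5.1. Unrestricted multiplicities

We show that the correct constant in (5.1) is $3$.

**Lemma 5.1.** *Almost every system has a standard pair $(X,J)$ with the following properties.*

(a) *$J$ is diagonal, with distinct entries different from $\pm1$.*

(b) *Any $n$ columns of $X$ are linearly independent.*

(c) *$\left[\begin{smallmatrix}X\\X\tilde J\end{smallmatrix}\right]$ is nonsingular whenever $\tilde J$ is obtained from $J$ by replacing at most $n$ diagonal entries by $1$.*

*Proof.* For diagonal $J$, each condition requires finitely many nonzero polynomials in $(X,J)$ not to vanish. To see that those in (c) are nonzero, take $X=[I,I]$ with the replaced positions among the first $n$.

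Unstructured complex quadratics with nonsingular leading coefficient $A$ and simple eigenvalues are parametrized by $(A,X,J)$, uniquely up to scaling and ordering of the columns. The conditions are invariant under these operations. So the exceptional quadratics lie in a proper algebraic subset of $\mathbb C^{3n^2}$. The coefficient triples of the form (1.1) are a real form of $\mathbb C^{3n^2}$, and hence meet this subset in a set of measure zero. $\square$

**Theorem 5.2.** *Let $n\ge8$, and let $p\le n/2$ be even. For almost all pairs,*
$$\frac{3n-\sqrt n-1}{p}<\delta_{p,n}(P,P')\le3\Big\lceil\frac np\Big\rceil .$$

*Proof.* Let $P,P'$ satisfy Lemma 5.1 and have disjoint spectra. The congruence $P\mapsto K^{-H}PK^{-1}$ replaces $X$ by $KX$ and preserves sets of measure zero. By Fubini's theorem, it suffices to prove the bounds after replacing $X,X'$ by $KX,K'X'$, for almost all $K,K'$.

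(Upper bound) Divide $\sigma(P)$ into $n$ reflection-invariant sets of two elements, which we call *couples*. Replace the eigenvalues of $\lfloor n/2\rfloor$ couples by $1$, with $\Phi=I$.

If $n$ is odd, treat one more couple last. Choose a basis which diagonalizes its block of $\Gamma$. By (b), one of the two resulting columns is independent of the previous $n-1$. Give that column the eigenvalue $1$ and the other the eigenvalue $-1$.

With $p/2$ couples at a time, this takes $\lceil n/p\rceil$ updates. Condition (2.2) holds at the intermediate steps by (c). The result has the form
$$\big([Y,Z],\ \operatorname{diag}(I_n,D),\ \operatorname{diag}(\Gamma_1,G)\big),$$
with $Y$ nonsingular and $1\notin\sigma(D)$. Since $ZGZ^H=-Y\Gamma_1Y^H$, the matrix $Z$ is nonsingular. Thus $XJ\Gamma X^H=Z(D-I)GZ^H$ is nonsingular too. In this system, every nonzero vector is an eigenvector for the eigenvalue $1$. In the same way, obtain $(Z',D')$ from $P'$.

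Now replace the couples of $(Z,D)$ by those of $(Z',D')$, $p/2$ at a time. For odd $n$, the column with eigenvalue $-1$ counts as one couple. For almost all $K,K'$, each mixed pair $(\hat Z,\hat D)$ has $\hat Z$ nonsingular. Let $\hat G$ be the permutation matrix of the reflection on $\sigma(\hat D)$. Then
$$\big([\hat Z,\hat Z],\ \operatorname{diag}(I_n,\hat D),\ \operatorname{diag}(-\hat G,\hat G)\big)$$
is a triple. Consecutive systems share the whole eigenspace of $1$ and at least $n-p$ other eigenpairs. This takes $\lceil n/p\rceil$ steps, and $\lceil n/p\rceil$ further steps lead to $P'$.

(Lower bound) Let $k$ be the least positive integer with $k^2\ge n+k$. Then $(k-1)(k-2)<n$, so $k<\sqrt n+2$. We claim that no system $R$ has $a$ eigenpairs of $P$ and $b$ eigenpairs of $P'$ when
$$a,b\le n,\qquad a+b=n+k.$$
A count of this kind appears for symmetric systems in [13].

Suppose that $(Y,\Lambda)$ collects such eigenpairs. Put $W=\left[\begin{smallmatrix}Y\\Y\Lambda\end{smallmatrix}\right]$ and $F=W^H\Omega_RW$. Since $\Lambda^HF\Lambda=F$, the entry $f_{ij}$ vanishes unless $\bar\lambda_i\lambda_j=1$. There are at most $n+k\le k^2$ such positions, with at most one in each row and each column.

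By (b), the linear map $(K,K')\mapsto Y$ is onto. So we may assume that $\ker Y$ has dimension $k$ and avoids any given set of subspaces of measure zero. Let $N$ be a basis matrix of $\ker Y$, with rows $z_i$. The upper half of $WN$ is zero, and therefore
$$0=N^HFN=\sum_{\bar\lambda_i\lambda_j=1}f_{ij}\,z_i^Hz_j .$$
The matrices $z_i^Hz_j$ in this sum are linearly independent for almost all $N$. Indeed, regard $N$ and $\bar N$ as independent variables. Each factor then occurs only once, so the matrices can be made distinct matrix units. Hence some maximal minor is a nonzero polynomial.

It follows that $F=0$. But $W$ has rank $n+k$, and a subspace on which $\Omega_R$ vanishes has dimension at most $n$. This contradiction proves the claim, since there are finitely many choices of eigenpairs.

Take a chain of length $t$, and put $j=\lceil n/p\rceil$. By (5.1), $j\le t$. The system $P_j$ has at least $a=2n-pj$ eigenpairs of $P$ and at least $2n-p(t-j)$ eigenpairs of $P'$. Here
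$$n\ge a\ge n/2+1\ge\sqrt n+2>k.$$
The claim gives $2n-p(t-j)\le n+k-a-1$. Thus $pt\ge3n-k+1>3n-\sqrt n-1$. $\square$

### 5.2. Bounded multiplicities

The chain above passes through an eigenvalue of multiplicity $n$. We now show that large multiplicities cannot be avoided when $p$ is small.

**Theorem 5.3.** *For every $P$ and almost every $P'$,*
$$\delta_{p,m}(P,P')\ge\frac{n^2}{12\,p\,(p+\sqrt{nm})}.$$
*In particular, if $c>0$ and $p\le n/(24c)$, then any chain of at most $cn/p$ steps between such systems contains an eigenvalue of geometric multiplicity at least $n/(24c)^2$.*

*Proof.* We count congruence classes of systems, using a semialgebraic set of representatives. Simultaneous congruence preserves $\rho$ and the multiplicities. The matrix $X$ is determined by its kernel up to a left factor. Hence the class of a system $R$ is determined by the isomorphism class of $(\mathbb C^{2n},\Omega_R,C_R,L)$, where $L=0\oplus\mathbb C^n$.

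Let $R$ have geometric multiplicities at most $m$. We claim that the classes of the systems $\tilde R$ with $\rho(R,\tilde R)\le q$ depend on at most $4nm+2q^2$ parameters. Let $\mathcal W$ be the common invariant subspace, of codimension $r\le\min\{q,2n\}$, and let $\Lambda=C_R|_{\mathcal W}$.

1. The subspace $\mathcal W$ has at most $2r(m-1)$ parameters. This is the count of Lemma 3.1, applied to its annihilator.
2. The form $F=\Omega_{\tilde R}|_{\mathcal W}$ satisfies $F\Lambda=\Lambda^{-H}F$. A solution of this equation is determined by its values on $m$ generators of $\mathcal W$ as a $\mathbb C[\Lambda]$-module. The solution space is closed under $F\mapsto F^H$. So the Hermitian solutions have at most $m(2n-r)$ parameters.
3. By Witt's extension theorem, all isometric embeddings of $(\mathcal W,F)$ in a space of inertia $(n,n)$ are equivalent. Fix one, depending semialgebraically on $(\mathcal W,F)$. Then $C_{\tilde R}$ becomes an isometry which extends $\Lambda$. Such isometries form a coset of the group fixing $\mathcal W$ pointwise. This group has dimension $r^2$, because its Lie algebra corresponds to the skew-Hermitian forms on the quotient by $\mathcal W$.
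4. In the same space, $L$ becomes an $n$-dimensional subspace on which the form vanishes. It contains the known subspace $L\cap\mathcal W$, whose dimension is at least $n-r$. This leaves at most $r^2$ parameters.

The sum of these counts is at most $4nm+2q^2$, which proves the claim.

Put $h=\lceil\sqrt{nm}/p\rceil$ and $q=hp$, so that $\sqrt{nm}\le q\le p+\sqrt{nm}$. Cut a chain of length $t$ into $\lceil t/h\rceil$ pieces of at most $h$ steps. By the claim, each piece adds at most $6q^2$ parameters to the class. Each class has dimension at most $2n^2$. So for almost every $P'$ we need
$$2n^2+6q^2\lceil t/h\rceil\ge3n^2.$$
By (5.1) we may assume that $t\ge h$, and then $\lceil t/h\rceil\le2t/h$. Hence $t\ge n^2/(12pq)$. $\square$

## 6. Examples

**Example 6.1.** Let $n=p=2$, $m=1$ and $\omega=(3+4\mathrm i)/5$. Put $D=\operatorname{diag}(\omega,\bar\omega)$ and
$$P(\lambda)=\tfrac12(\lambda^2\bar D-D),\qquad P'=K^{-1}PK^{-1},\qquad K=[k_1,k_2]=\frac14\begin{bmatrix}5&3\\3&5\end{bmatrix}.$$
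Both systems have triples with $J=\operatorname{diag}(D,-D)$ and $\Gamma=\operatorname{diag}(I_2,-I_2)$, where $X_\pm=I$ and $X'_\pm=K$.

In (4.2) we can take $\alpha=5/4$ and $\beta=3/4$. Then $U_1=U_3=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $U_2=I$. Step 3 of Algorithm 1 gives the eigenvector matrices
$$[e_1,e_2,e_1,e_2]\to[e_1,e_2,e_2,e_1]\to[k_1,e_2,k_2,e_1]\to[k_1,k_2,k_2,k_1]\to[k_1,k_2,k_1,k_2].$$
Each step keeps two eigenpairs and all four eigenvalues, yet $P$ and $P'$ have no eigenvector in common.

**Example 6.2.** Let $p=2$. For almost all pairs, Theorems 3.2, 4.3 and 5.2 give the following least lengths.

| Updates | Geometric multiplicities | Least number of updates |
|---|---|---|
| $\Phi$-updates | $1$ | $\frac32n^2+O(n)$ |
| $\Phi$-updates | at most $2$ | $\frac12n^2+O(n^{3/2})$ |
| $\Phi$-updates | at most $3$ | $\frac3{10}n^2+O(n^{3/2})$ |
| arbitrary | unrestricted | $\frac32n+O(\sqrt n)$ |

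Thus allowing double eigenvalues already divides the leading term by three.

## 7. Conclusions

In this paper, we have shown that $\Phi$-updates of two eigenpairs connect all $(H,\epsilon)$-palindromic systems with simple eigenvalues. For fixed $p,m$ and almost all pairs, the shortest chain has leading term $3n^2/(p(p+2m-3))$. The lower bound allows Jordan blocks and the construction uses none, so only the geometric multiplicity affects this term. With arbitrary updates and fixed even $p$, the leading term falls to $3n/p$, and this requires geometric multiplicities proportional to $n$.

For arbitrary updates with fixed $p$ and $m$, our results place the generic length between constant multiples of $n^{3/2}$ and $n^2$. Its exact order remains open. We have not treated $T$-palindromic systems or the numerical stability of the chains.
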